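# The Loss Gap Controls Generalization for Set-Input Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors are trained on an average loss but are often judged by batch-level criteria such as multicalibration and CVaR. Existing general bounds on the validation–training gap of these *set-input objectives* involve information quantities that are hard to estimate. We show that, for learners that minimize a penalized empirical risk, the ordinary gap of the training loss suffices.

For exact minimizers of a binary loss, each normalized stable objective overfits by at most as much as the loss itself, with high probability and up to $O(\sqrt{\log n/n})$. The leading constant is one, and the bound has no complexity or information term. For arbitrary binary classifiers, the worst-case gap has order $\gamma+(\gamma\cdot\mathrm{opt})^{1/3}$, where $\mathrm{opt}$ is the optimization error and $\gamma$ is the sum of $\mathrm{opt}$ and the positive part of the expected loss gap. For real-valued losses and Lipschitz objectives, the order is $\sqrt\gamma$. All three rates are tight.

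## 1 Introduction

A model is usually fitted to one quantity and then audited on many others. Training minimizes an average loss, while an audit may look for the worst-calibrated subgroup or the most damaging reweighting of the data. Such criteria depend on the whole evaluation batch and contain an optimization of their own. Can a model overfit them badly while its training loss generalizes well?

Futami and Fujisawa [4] formalized these criteria as set-input optimization-valued objectives. They bounded the validation–training gap by the square root of the functional conditional mutual information (fCMI), with no charge for the auxiliary optimization. Estimating information takes many retraining runs, however, and their analysis leaves fast rates and the role of optimization open. Experiments suggest a simpler picture. Carrell et al. [3] observed that the gap in calibration error is typically below the gap in classification error, and asked when this holds.

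It cannot hold for all learners. A classifier that memorizes random labels on half of the domain, and memorizes their opposites on the other half, has zero expected error gap and a constant multicalibration gap. Uniform convergence of the error does not give the inequality either (Section 5).

We show that optimization does. If the learner minimizes a penalized classification error, the gap of any normalized stable objective is bounded by the error gap on the same two samples, up to sampling noise (Theorem 1). The predictor class, the penalty and the distribution are arbitrary. Every generalization bound for the error of such a learner therefore transfers to all stable objectives.

We then determine how far this extends. The linear relation survives an optimization error up to the *square* of the loss gap, and beyond that it degrades by a cube-root law (Theorem 2). For real-valued losses it becomes a square-root law (Theorem 3). Section 5 gives matching examples. All proofs are in the appendix.

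## 2 Preliminaries

Let $S,S'\sim\mathcal D^n$ be independent training and validation samples of examples $z=(x,y)$, with $n\ge2$. A learner maps $S$ and independent randomness $R$ to a predictor $\hat f$ in a class $\mathcal F$. Logarithms are natural, $\lesssim$ hides universal constants, and all quantities are assumed measurable.

### 2.1 Set-input objectives and the fCMI bound

A set-input objective is a function $\Phi_n(f;s)$ that is symmetric in the $n$ entries of the batch $s$. Its gap is
$$\Delta_\Phi=\Phi_n(\hat f;S')-\Phi_n(\hat f;S).$$

**Assumption 1 (Stability).** For every $f$, replacing one entry of $s$ changes $\Phi_n(f;s)$ by at most $\beta$, where $\beta>0$.

We call the objective *normalized* if $n\beta=1$. The main example is the multicalibration (MC) error
$$\Phi_{\rm MC}(f;s)=\sup_{c\in\mathcal C,\,h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n c(x_i)\,h(f(x_i))\,(y_i-f(x_i))\Big|.$$
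Here $c$, $f$ and $y$ take values in $[0,1]$, and $h$ takes values in $[-1,1]$. MC has $n\beta=2$ for all $\mathcal C$ and $\mathcal H$. So does the binned expected calibration error (ECE), for any number of bins. CVaR at level $\alpha$ of any $[0,1]$-valued evaluation loss has $n\beta=1/(1-\alpha)$ [4].

Arrange the $2n$ examples in $n$ pairs $\widetilde Z$, and let uniform bits $U$ select the training member of each pair. Write $I_{\rm fCMI}=I(\hat f(\widetilde X);U\mid\widetilde Z)$, where $\hat f(\widetilde X)$ lists all $2n$ predictions. For stable objectives that depend on $f$ through its predictions on the batch, [4, Lemma 1] gives
$$|\mathbb E\Delta_\Phi|\le n\beta\sqrt{2I_{\rm fCMI}/n}.\tag{1}$$

### 2.2 Loss gap and optimization error

Let $\ell(f,z)\in[0,1]$ be the training loss, and let $\widehat L(f;s)$ be its average on $s$. The loss is *binary* if it takes values in $\{0,1\}$. The predictor may still output probabilities or other scores. For a penalty $r:\mathcal F\to\mathbb R$, define
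$$\Delta_\ell=\widehat L(\hat f;S')-\widehat L(\hat f;S),\qquad \mathrm{gen}=\mathbb E\Delta_\ell,$$
$$\mathrm{opt}=\mathbb E\Big[\widehat L(\hat f;S)+r(\hat f)-\inf_{f\in\mathcal F}\{\widehat L(f;S)+r(f)\}\Big],\qquad \gamma=\max\{\mathrm{gen},0\}+\mathrm{opt}.$$
These definitions apply to every learner, and any penalty with $\mathrm{opt}<\infty$ may be used in the analysis.

The learner is an *exact minimizer* if it always returns the first minimizer of $\widehat L(\cdot\,;S)+r$ in a fixed total order on $\mathcal F$. The class, the penalty and the order may depend on $R$, but not on the data. Examples include structural risk minimization and choosing among pretrained networks by their accuracy on $S$. Gibbs sampling from a finite class at any temperature is another example, obtained by adding Gumbel noise to $r$.

## 3 Main Results

Table 1 summarizes the results.

| Learner | Loss | Objective | Worst-case gap |
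|---|---|---|---|
| Exact minimizer | Binary | Stable | $\Delta_\ell$, with constant one |
| Arbitrary | Binary | Stable in examples and predictions | $\gamma+(\gamma\cdot\mathrm{opt})^{1/3}$ |
| Arbitrary | In $[0,1]$ | Sub-Gaussian, Lipschitz in the losses | $\sqrt\gamma$ |

*Table 1: Rates for objectives on the scale of an average. Sampling terms of order at most $\sqrt{\log n/n}$ are omitted.*

### 3.1 Linear bound for exact minimizers

**Theorem 1 (The loss gap dominates every stable objective).** Let the learner be an exact minimizer for a binary loss, and let Assumption 1 hold.

(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\Delta_\Phi|\le n\beta\left(\Delta_\ell+2\sqrt{\frac{\log(4\sqrt n/\delta)}{n}}\right).$$

(b) In expectation, $\;|\mathbb E\Delta_\Phi|\le 2n\beta\cdot\mathrm{gen}$.

**Interpretation.** The training loss is itself a normalized stable objective. Part (a) says that, up to sampling noise, it is the one that overfits most. Part (b) has no noise term, and it identifies the worst case separately for each exact minimizer and each distribution:
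$$\mathrm{gen}\le\sup_{\Phi:\;n\beta=1}|\mathbb E\Delta_\Phi|\le2\,\mathrm{gen}.$$
The objective may depend on the predictor in any way. It may be discontinuous in the scores, or define its subgroups from the model's internal features.

For losses computed from predictions, $\mathrm{gen}\le\sqrt{2I_{\rm fCMI}/n}$ [7]. Thus (b) is never worse than twice (1), and it can be quadratically better. For example, let the inputs be continuous, and let the learner memorize a positive class of probability $\mu$ and predict zero elsewhere. Then $\mathrm{gen}=\mu$, whereas $I_{\rm fCMI}\ge\mu n\log2$, so (1) has order at least $n\beta\sqrt\mu$.

Part (a) rests on monotonicity. A minimizer remains the minimizer when an example it gets right is added, or an example it gets wrong is removed. After a suitable extension, $\Delta_\Phi-n\beta\Delta_\ell$ can only decrease under these two operations. Harris's inequality then shows that selecting $f$ does not make a large value of this difference more likely. The selection probabilities sum to one, so no union bound over predictors is needed.

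**Corollary 1 (Calibration).** For an exact minimizer of the classification error, the MC gap and the ECE gap each satisfy, with probability at least $1-\delta$,
$$|\Delta_\Phi|\le2\Delta_\ell+4\sqrt{\log(4\sqrt n/\delta)/n}.$$
This holds for any subgroup class and any number of bins.

This is the inequality observed in [3], with a factor of two and a sampling term. Those experiments concern networks trained by cross-entropy, whereas the corollary concerns error minimizers.

**Corollary 2 (Rates from classical bounds).** Let Assumption 1 hold and let $1\le d\le n$.

1. If a binary loss class has VC dimension $d$, every exact minimizer has $|\mathbb E\Delta_\Phi|\lesssim n\beta\sqrt{d/n}$.
2. If in addition $r=0$ and some predictor has zero risk, then $|\mathbb E\Delta_\Phi|\lesssim n\beta\cdot d\log(en/d)/n$.
3. If a $[0,1]$-valued loss class has pseudo-dimension $d$, a single learner has expected excess risk $O(\sqrt{d/n})$ and satisfies $|\mathbb E\Delta_\Phi|\lesssim n\beta\sqrt{d/n}$ for every stable objective.

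For these learners, items 1 and 3 remove the logarithms and the dependence on the number of bins from the rates in [4]. Item 2 is a fast rate.

### 3.2 Sharp dependence on the optimization error

Theorem 1 needs data-independent tie-breaking, because every learner minimizes the loss $\ell\equiv0$. To allow arbitrary learners, we ask that the loss register every change of predictor that affects the objective.

**Assumption 2 (Stability in the predictions).** For all $f,g\in\mathcal F$ and all $s$,
$$|\Phi_n(f;s)-\Phi_n(g;s)|\le\beta\cdot\#\{i:\ell(f,z_i)\ne\ell(g,z_i)\}.$$

For binary classifiers under the zero-one loss, this says that flipping one prediction changes the objective by at most $\beta$. MC and CVaR then satisfy it with the values of $\beta$ given above.

**Theorem 2 (Approximate minimizers).** Let the loss be binary, and let Assumptions 1 and 2 hold. Every learner satisfies
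$$\mathbb E|\Delta_\Phi|\le n\beta\left(113\max\big\{\gamma,\;(\gamma\cdot\mathrm{opt})^{1/3}\big\}+\frac3{\sqrt n}\right).$$

**Interpretation.** The bound is linear in $\gamma$ whenever $\mathrm{opt}\lesssim\gamma^2$. In particular, it is linear for minimizers that break ties adversarially. It is never worse than order $\gamma^{2/3}$.

The proof has two steps. A decoupling inequality lets us evaluate the loss and the objective on separate selectors, at a cost linear in the loss gap. We then show that, once the selector for the loss is known, a near-minimizer has a short approximate description. Only the length of this conditional description enters under a square root.

### 3.3 Real-valued losses

**Assumption 3 (Sub-Gaussian and Lipschitz objective).**

(i) For every fixed $f$ and $\widetilde Z$, the validation–training gap $\Gamma$ of $f$ under uniform selectors satisfies $\mathbb Ee^{t\Gamma}\le e^{t^2L^2/2}$ for all $t\in\mathbb R$.

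(ii) For all $f,g\in\mathcal F$ and all $s$,
$$|\Phi_n(f;s)-\Phi_n(g;s)|\le\Lambda\Big(\sum_{i=1}^n\big(\ell(f,z_i)-\ell(g,z_i)\big)^2\Big)^{1/2}.$$

Part (i) is Assumption 1 of [4], so either certificate from that paper can be used to verify it.

**Theorem 3 (Square-root bound).** Under Assumption 3, every learner satisfies
$$\mathbb E|\Delta_\Phi|\le\Lambda\sqrt{48n\gamma+4}+L\sqrt{4n\gamma+\log(16n)}.$$

For example, suppose that the binary cross-entropy is at most $B$ on $\mathcal F$, and let $\ell$ be the cross-entropy divided by $B$. The probability assigned to the observed label is then $e^{-B\ell}$. Hence MC with 1-Lipschitz tests $h$ and arbitrary subgroups has $\Lambda=2B/\sqrt n$ and $L=2/\sqrt n$. This covers deterministic logistic regression with bounded logits, for which fCMI can take its maximal value $n\log 2$.

CVaR and Cressie–Read DRO of the training loss are also covered. Here $\Lambda=L_{\psi,n}$ and $L=2L_{\psi,n}$, with the Lipschitz constants $L_{\psi,n}$ of [4, Section 3.3].

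### 3.4 Population–training bound

Let $\Phi_n$ be a supremum of averages, as in MC, and let $\Phi(f;\mathcal D)$ be the corresponding supremum of expectations. Jensen's inequality gives $\Phi(f;\mathcal D)\le\mathbb E\Phi_n(f;S')$, as noted in [4]. Our expectation bounds therefore also control the population value. For example, Theorem 1(b) gives, for every subgroup class,
$$\mathbb E\,\Phi_{\rm MC}(\hat f;\mathcal D)\le\mathbb E\,\Phi_{\rm MC}(\hat f;S)+4\,\mathrm{gen}.$$

## 4 Related Work

The closest work is [4], which builds on CMI [16] and fCMI [7]. We take from it the setting, the centering by complementary splits, and the one-point replacement path. Maurer and Pontil [12] obtain Gaussian-complexity bounds for nonlinear statistics under a second-order smoothness condition, which we do not assume. Calibration gaps have been bounded through distributional generalization [8] and through information [5]. Both bounds depend on the number of bins.

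The argument for Theorem 1(b) joins two classical ideas. Replacement increments of an empirical risk minimizer have a sign, which links its generalization to its stability [9, 14]. Stability in total variation controls low-sensitivity statistics [1]. To our knowledge, the constant-one inequality of Theorem 1(a) and the rate in Theorem 2 have no earlier counterpart.

Our proofs use the largest correlation between random signs and a predictor with a prescribed law. Liu [10] related this type of quantity to rate–distortion, and van Handel [17] used its dual form. Zadik [18] and Liu and Zadik [11] analyzed it through noisy observations of the random index. Without conditioning, our Lemma 3 is a Sudakov-type inequality in that line of work. The conditional form, which charges for the distance from an optimal coupling, is what Theorem 2 requires. Applying an information bound to a nearby surrogate predictor follows [15].

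## 5 Tightness of the Bounds

Taking $\Phi_n=\widehat L$ shows that the constant in Theorem 1(a) and the linear term in Theorem 2 cannot be improved. The remaining terms are also necessary.

**Proposition 1 (The cube-root term).** Fix $0<g\le1$ and $g^2\le\kappa\le g$. For all large $n$, there are a binary classification problem, a learner, and a maximum-of-averages objective satisfying Assumptions 1 and 2 with $n\beta=3$, such that
$$\gamma\le g,\qquad \mathrm{opt}\le\kappa,\qquad|\mathbb E\Delta_\Phi|\ge(g\kappa)^{1/3}/10.$$

In this example, the empirical errors of all predictors in the class are uniformly within $O(g)$ of their risks, in expectation. With $\kappa=g$, the set-input gap still has order $g^{2/3}$. The linear bound is therefore not a consequence of uniform convergence of the error.

**Proposition 2 (The square root).** For every integer $1\le k\le n/16$, there are an empirical minimizer of the Brier loss and an MC objective with $\Lambda=L=2/\sqrt n$, such that
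$$\mathrm{opt}=0,\qquad \gamma\le k/n,\qquad \mathbb E\Delta_\Phi\ge\tfrac1{16}\sqrt{k/n}.$$

## 6 Conclusion and Limitations

For learners that optimize, the gap of the training loss controls the gap of set-input objectives, and we have determined the exact rates in three settings. The optimization error is measured against a global minimum, so our bounds may say little about local search in large networks. The constant in Theorem 2 is not optimized, and we do not know whether the factor $\sqrt n$ inside the logarithm in Theorem 1(a) is needed. As in [4], a two-sided comparison with the population objective requires a separate bound on the bias of the validation estimate.

## Appendix A. Notation and standard tools

Draw an i.i.d. pool $Z_1,\dots,Z_{2n}$, and let
$$\Sigma=\Big\{\sigma\in\{\pm1\}^{2n}:\sum_a\sigma_a=0\Big\}.$$
For $\sigma\in\Sigma$, put $S_\sigma=(Z_a)_{a:\sigma_a=-1}$. If $\sigma$ is uniform on $\Sigma$, then $(S_\sigma,S_{-\sigma})$ has the law of $(S,S')$.

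Except where stated, **we condition on the pool and on $R$**. Let $f_\sigma$ be the predictor learned from $S_\sigma$. Let $\nu$ be its law for uniform $\sigma$, and let $\mathcal F_0$ be the finite support of $\nu$. Write
$$v(f)=(\ell(f,Z_a))_{a\le 2n},\qquad \Gamma_f(\sigma)=\Phi_n(f;S_{-\sigma})-\Phi_n(f;S_\sigma).$$
Then $\Gamma_f$ is odd, $\Delta_\Phi=\Gamma_{f_\sigma}(\sigma)$, and $n\Delta_\ell=\langle\sigma,v(f_\sigma)\rangle$.

Let $M$ be a uniformly random arrangement of the $2n$ indices into $n$ ordered pairs. For $u\in\{\pm1\}^n$, let $\sigma(M,u)$ give the signs $(u_i,-u_i)$ to the $i$-th pair. If $u$ is uniform and independent of $M$, then $\sigma(M,u)$ is uniform on $\Sigma$.

We use four standard facts.

- **Harris's inequality** [6]. Under a product measure on the cube, an increasing event $A$ and a decreasing event $B$ satisfy $\mathbb P(A\cap B)\le\mathbb P(A)\,\mathbb P(B)$.
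- **Bounded differences** [13]. Let $\psi$ be a mean-zero function of $N$ independent variables, each of which changes it by at most $c$. Then $\mathbb Ee^{t\psi}\le e^{t^2Nc^2/8}$ for all $t$, and $\mathbb P(\psi>t)\le e^{-2t^2/(Nc^2)}$ for $t>0$.
- **Change of measure** [4, proof of Theorem 1]. Let $u$ be uniform and independent of $G$. Suppose that $\mathbb E_ue^{t\psi_{g,f}(u)}\le e^{t^2L^2/2}$ for all $g,f,t$. Then every finitely valued $F$ satisfies
$$\mathbb E|\psi_{G,F}(u)|\le L\sqrt{2\big(I(F;u\mid G)+\log2\big)}.\tag{2}$$
- **Linear programming duality.** Let $(X_f)_{f\in\mathcal F_0}$ be a finitely valued random vector, and let $\pi$ be a law on $\mathcal F_0$. The maximum of $\mathbb EX_F$ over couplings with $F\sim\pi$ equals
$$\inf_{c\in\mathbb R^{\mathcal F_0}}\Big\{\mathbb E\max_f(X_f+c_f)-\sum_f\pi(f)c_f\Big\}.\tag{3}$$

## Appendix B. Proofs for Section 3.1

### Proof of Theorem 1(a)

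*Step 1: extend the learner to the cube.* For any $\sigma\in\{\pm1\}^{2n}$, let $f_\sigma$ be the first minimizer over $\mathcal F_0$ of
$$J_\sigma(f)=\sum_{a:\sigma_a=-1}v_a(f)+nr(f).$$
On $\Sigma$ this agrees with the learner.

Fix $f\in\mathcal F_0$ and put $s_a=2v_a(f)-1\in\{\pm1\}$. Order the cube so that changing $\sigma_a$ from $-s_a$ to $s_a$ is an upward move. Such a move either removes from training an example with $v_a(f)=1$, or adds one with $v_a(f)=0$. In both cases, $J_\sigma(g)-J_\sigma(f)$ does not decrease for any $g$. Ties are broken in a fixed order, so the event $\{f_\sigma=f\}$ is increasing.

*Step 2: extend the gap to the cube.* Two points of $\Sigma$ at Hamming distance $2k$ differ by $k$ exchanges between the samples. Each exchange changes $\Gamma_f$ by at most $2\beta$. Thus $\Gamma_f$ is $\beta$-Lipschitz on $\Sigma$ for the Hamming distance $d_H$. Define
$$E_f(\sigma)=\min_{\sigma'\in\Sigma}\{\Gamma_f(\sigma')+\beta d_H(\sigma,\sigma')\},\qquad \overline\Gamma_f(\sigma)=\tfrac12\big(E_f(\sigma)-E_f(-\sigma)\big).$$
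The function $\overline\Gamma_f$ is odd, $\beta$-Lipschitz, and equal to $\Gamma_f$ on $\Sigma$. Put
$$\Psi_f(\sigma)=\overline\Gamma_f(\sigma)-\tfrac\beta2\langle\sigma,s\rangle.$$
An upward move raises $\frac\beta2\langle\sigma,s\rangle$ by exactly $\beta$, so it changes $\Psi_f$ by an amount in $[-2\beta,0]$. Hence $\Psi_f$ is nonincreasing and has bounded differences $2\beta$. It is odd, so it has mean zero on the cube.

*Step 3: apply Harris's inequality.* For uniform $\sigma$ on the cube and $\varepsilon>0$,
$$\mathbb P\big(f_\sigma=f,\ \Psi_f(\sigma)>n\beta\varepsilon\big)\le\mathbb P(f_\sigma=f)\,\mathbb P(\Psi_f>n\beta\varepsilon)\le\mathbb P(f_\sigma=f)\,e^{-n\varepsilon^2/4}.$$
Summing over $f$ gives $\mathbb P(\Psi_{f_\sigma}(\sigma)>n\beta\varepsilon)\le e^{-n\varepsilon^2/4}$.

*Step 4: return to balanced splits.* The set $\Sigma$ has probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. On $\Sigma$ we have $\langle\sigma,s\rangle=2\langle\sigma,v(f)\rangle$, so $\Psi_{f_\sigma}(\sigma)=\Delta_\Phi-n\beta\Delta_\ell$. Condition on $\Sigma$, and apply the same argument to $-\Phi_n$. This gives
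$$\mathbb P\big(|\Delta_\Phi|>n\beta(\Delta_\ell+\varepsilon)\big)\le4\sqrt n\,e^{-n\varepsilon^2/4}.$$
Average over the pool and $R$, and set the right side equal to $\delta$. ∎

### Proof of Theorem 1(b)

Here we do not condition. Write $S=(Z_i)_{i\le n}$ and $S'=(Z_i')_{i\le n}$. Let $S^t$ be $S$ with $Z_t$ replaced by $Z_t'$. Let $\hat f^t$ be learned from $S^t$ with the same $R$, and put $p_t=\mathbb P(\hat f\ne\hat f^t)$. Define
$$D_t(f)=\Phi_n(f;Z_{<t},Z'_t,Z'_{>t})-\Phi_n(f;Z_{<t},Z_t,Z'_{>t}).$$
Then $\Delta_\Phi=\sum_tD_t(\hat f)$. Exchanging $Z_t$ and $Z_t'$ turns $D_t(\hat f)$ into $-D_t(\hat f^t)$, so
$$\mathbb E\Delta_\Phi=\tfrac12\sum_t\mathbb E\big[D_t(\hat f)-D_t(\hat f^t)\big].\tag{4}$$
Since $|D_t|\le\beta$, we get $|\mathbb E\Delta_\Phi|\le\beta\sum_tp_t$.

Now take $\Phi_n=\widehat L$ in (4), and write $J_s=n(\widehat L(\cdot\,;s)+r)$. Then
$$n\big[D_t(\hat f)-D_t(\hat f^t)\big]=\big[J_{S^t}(\hat f)-J_{S^t}(\hat f^t)\big]+\big[J_S(\hat f^t)-J_S(\hat f)\big].$$
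The left side is an integer, and both brackets on the right are nonnegative. If their sum is zero, both predictors minimize both objectives, and the fixed order forces $\hat f=\hat f^t$. So the left side is at least $\mathbf 1\{\hat f\ne\hat f^t\}$. By (4), $\sum_tp_t\le2n\cdot\mathrm{gen}$, which proves the claim. ∎

### Proof of Corollaries 1 and 2

Corollary 1 is Theorem 1(a) with $n\beta=2$.

For a binary loss class of VC dimension $d$, the expected uniform deviation is $O(\sqrt{d/n})$. In the realizable case, a consistent learner has expected risk $O(d\log(en/d)/n)$. Both facts are in [2]. Items 1 and 2 of Corollary 2 follow from Theorem 1(b).

For item 3, attach an independent uniform threshold $T\in[0,1]$ to each example. Use an exact minimizer, with $r=0$, for the binary loss $\mathbf 1\{\ell(f,z)>T\}$. This loss has the same population risk as $\ell$, and its VC dimension is at most $d$. An objective that ignores $T$ remains stable. The uniform deviation bound and item 1 give the two claims. ∎

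## Appendix C. Auxiliary lemmas

For $\sigma$ uniform on $\Sigma$, define
$$\rho_0=\mathbb E\langle\sigma,v(f_\sigma)\rangle,\qquad \omega=\max\mathbb E\langle\sigma,v(F)\rangle.$$
The maximum is over all couplings of $\sigma$ with $F\sim\nu$. The independent coupling and the learner's own coupling show that $\omega\ge\max\{0,\rho_0\}$.

**Lemma 1 (Near-optimality of the learner's coupling).** Averaged over the pool and $R$,
$$\mathbb E[\omega-\rho_0]\le2n\cdot\mathrm{opt},\qquad\mathbb E\omega\le2n\gamma.$$

*Proof.* For every $f$ and every $\sigma\in\Sigma$,
$$\widehat L(f;S_\sigma)+r(f)=\Big[r(f)+\frac1{2n}\sum_av_a(f)\Big]-\frac1{2n}\langle\sigma,v(f)\rangle.$$
The bracket has the same expectation at $f_\sigma$ as at any $F\sim\nu$. For an optimal coupling, we therefore have
$$\frac{\omega-\rho_0}{2n}=\mathbb E\big[\widehat L(f_\sigma;S_\sigma)+r(f_\sigma)-\widehat L(F;S_\sigma)-r(F)\big].$$
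The right side is at most the conditional optimization error. This proves the first claim. The second follows because $\rho_0$ averages to $n\cdot\mathrm{gen}$. ∎

**Lemma 2 (Decoupling).** Let $0<\tau\le1$. For each $f\in\mathcal F_0$, let $D(f)\in\mathbb Z^n$. Let $\psi_f:\{\pm1\}^n\to\mathbb R$ change by at most $\tau/2$ when one coordinate is flipped. Let $u$ be uniform, and let $F\in\mathcal F_0$ be jointly distributed with $u$.

Then there is a triple $(u',u'',F')$ in which $u'$ and $u''$ are independent and uniform, $F'$ has the law of $F$, and
$$\mathbb E\big[\langle u,D(F)\rangle+\psi_F(u)\big]\le\mathbb E\big[(1+\tau)\langle u',D(F')\rangle+\psi_{F'}(u'')\big].$$

*Proof.* Fix offsets $c_f$, and let $u'$ be an independent copy of $u$. For $0\le k\le n$, put
$$H_k=\mathbb E\max_f\Big\{(1+\tau)\sum_{i\le k}u_i'D_i(f)+\sum_{i>k}u_iD_i(f)+\psi_f(u)+c_f\Big\}.$$
The left side of the claim is at most $H_0-\mathbb Ec_F$. By (3), it suffices to prove $H_0\le H_n$ for all offsets. We show that $H_{k-1}\le H_k$.

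Fix all variables except $u_k$ and $u_k'$. For $y=\pm1$, let $\varphi_y(t)$ be the maximum above with coefficient $t$ on $D_k(f)$ and with $u_k=y$ inside $\psi_f$. Each $\varphi_y$ is convex and piecewise linear with integer slopes, and $|\varphi_+-\varphi_-|\le\tau/2$. Put $d_y=\varphi_y(1)-\varphi_y(-1)$, so that $|d_+-d_-|\le\tau$.

The conditional contribution to $H_{k-1}$ is
$$\frac{\varphi_+(1)+\varphi_-(-1)}2=\frac14\sum_y\big[\varphi_y(1)+\varphi_y(-1)\big]+\frac{d_+-d_-}4.$$
The conditional contribution to $H_k$ is
$$\frac14\sum_y\big[\varphi_y(1+\tau)+\varphi_y(-1-\tau)\big].$$
By convexity, each bracket in the second sum is at least the corresponding bracket in the first. There are two cases.

- If both functions are affine on $[-1,1]$, then $d_+$ and $d_-$ are even integers within distance one. They are therefore equal.
- Otherwise, for some $y$, the right slope of $\varphi_y$ at $1$ exceeds its left slope at $-1$ by at least one. That bracket increases by at least $\tau\ge d_+-d_-$.

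In both cases the contribution to $H_k$ is at least the contribution to $H_{k-1}$. ∎

**Lemma 3 (Conditional description).** Let $(G,F)$ be finitely valued, with $F\sim\nu$. Let $\sigma$ be a function of $G$ that is uniform on $\Sigma$. Fix $\lambda\in(0,\frac12]$ and $\theta=m/n$, where $2\le m\le n$ is an integer. Put
$$\rho=\mathbb E\langle\sigma,v(F)\rangle,\qquad\Xi=\omega-(1-\theta)\rho\ge0.$$
Let $q$ be a function on $\mathcal F_0$ with at most $k$ values.

Then one can generate $\widetilde F\in\mathcal F_0$ from $(G,F)$ and fresh randomness so that $q(\widetilde F)=q(F)$ and
$$I(\widetilde F;F\mid G)\le2\lambda\Xi+\log k,\qquad \mathbb E\big[\|\eta\|_2^2-2n\bar\eta^2\big]\le\frac{6\Xi}{\lambda\theta}.$$
Here $\eta=v(F)-v(\widetilde F)$, and $\bar\eta$ is the mean of its $2n$ coordinates.

*Proof. Step 1: observe noisy loss differences.* Given $G$, and independently of $F$, draw $a_1,\dots,a_m$ without replacement from $\{a:\sigma_a=1\}$. Independently draw $b_1,\dots,b_m$ without replacement from $\{b:\sigma_b=-1\}$. Put $D_j=v_{a_j}(F)-v_{b_j}(F)\in[-1,1]$, so that $\mathbb ED_j=\rho/n$.

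Draw conditionally independent signs $B_j$ with means $\lambda D_j$. Call $(a_j,b_j,B_j)$ the $j$-th *probe*, and let $O$ be the list of all probes. Let $\mathcal G_j$ consist of $G$, all the index pairs, and $B_{<j}$. Write
$$\mu_j=\mathbb E[B_j\mid\mathcal G_j]=\lambda\,\mathbb E[D_j\mid\mathcal G_j],\qquad e_j=\mathbb E\operatorname{Var}(D_j\mid\mathcal G_j).$$
Note that $|\mu_j|\le\frac12$.

*Step 2: build another coupling.* Draw conditionally independent signs $\varepsilon_j$ with means $\frac23(B_j-\mu_j)\in[-1,1]$. The signs $\varepsilon_{<j}$ are generated from $\mathcal G_j$ and fresh randomness, so $\mathbb E[\varepsilon_j\mid\mathcal G_j,\varepsilon_{<j}]=0$. Hence $\varepsilon$ is uniform and independent of $G$ and the index pairs. Also,
$$\mathbb E[\varepsilon_jD_j]=\tfrac23\,\mathbb E[(\lambda D_j-\mu_j)D_j]=\tfrac23\lambda e_j.$$

Form $\sigma^*$ from $\sigma$ by multiplying coordinates $a_j$ and $b_j$ by $\varepsilon_j$, for each $j$. This vector lies in $\Sigma$, and its law is invariant under permutations of the indices. It is therefore uniform on $\Sigma$. By the definition of $\omega$,
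$$\omega\ge\mathbb E\langle\sigma^*,v(F)\rangle=\rho-\sum_j\mathbb E[(1-\varepsilon_j)D_j]=(1-\theta)\rho+\tfrac23\lambda\sum_je_j.$$
Thus
$$\sum_je_j\le\frac{3\Xi}{2\lambda}.\tag{5}$$

*Step 3: bound the information.* For signs with means $x$ and $y$, the KL divergence is at most the $\chi^2$ divergence, which equals $(x-y)^2/(1-y^2)$. The chain rule and (5) give
$$I(O;F\mid G)=\sum_jI(B_j;F\mid\mathcal G_j)\le\tfrac43\lambda^2\sum_je_j\le2\lambda\Xi.$$

*Step 4: bound the remaining variance.* Define
$$e_*=\mathbb E\,\frac1{n^2}\sum_{a:\sigma_a=1}\ \sum_{b:\sigma_b=-1}\operatorname{Var}\big(v_a(F)-v_b(F)\mid G,O\big).$$
Fix $G$, a pair $(a,b)$ in this sum, and $j\le m-1$. At most two probes involve $a$ or $b$. Keep the first $j-1$ probes that involve neither, and discard the rest. Discarding observations can only increase the expected conditional variance.

By symmetry, $F$ and the retained probes have the same joint law as $F$ and the first $j-1$ probes conditioned on $(a_j,b_j)=(a,b)$. The later index pairs, without their signs, carry no further information about $F$. Averaging over $(a,b)$ and $G$ therefore gives $e_*\le e_j$. By (5),
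$$e_*\le\frac{3\Xi}{2\lambda(m-1)}\le\frac{3\Xi}{\lambda m}.$$

*Step 5: resample.* Let $\widetilde F$ be a conditionally independent copy of $F$ given $(G,O,q(F))$. The information bound follows from Step 3 and data processing.

Let $\eta_+$ and $\eta_-$ be the means of $\eta$ on the two halves defined by $\sigma$. Summing over the same pairs as in Step 4,
$$\frac1{n^2}\sum_{a,b}(\eta_a-\eta_b)^2=\frac{\|\eta\|_2^2}{n}-2\eta_+\eta_-\ge\frac{\|\eta\|_2^2}{n}-2\bar\eta^2.$$
The left side has expectation at most $2e_*$, because conditioning also on $q(F)$ does not increase the expected variance. Multiplying by $n$ completes the proof. ∎

## Appendix D. Proofs for Sections 3.2 and 3.3

### Proof of Theorem 2

Divide $\Phi_n$ by $\beta$, so that we may assume $\beta=1$. Put $A=\mathbb E|\Gamma_{f_\sigma}(\sigma)|$. Fix $\lambda$ and $\theta$ as in Lemma 3, and let $\tau=4\lambda\theta/13$.

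*Step 1: decouple.* For each value of $M$, apply Lemma 2 with
$$F=f_{\sigma(M,u)},\qquad\langle u,D(f)\rangle=\langle\sigma(M,u),v(f)\rangle,\qquad\psi_f(u)=\tfrac\tau4\,|\Gamma_f(\sigma(M,u))|.$$
The vector $D(f)$ is integral because the loss is binary. The condition on $\psi_f$ follows from Assumption 1.

We obtain independent $M,u',u''$, jointly distributed with a predictor $F'\sim\nu$. Write $\sigma'=\sigma(M,u')$, $\sigma''=\sigma(M,u'')$, and $\rho=\mathbb E\langle\sigma',v(F')\rangle\le\omega$. After rearranging, Lemma 2 gives
$$A\le\mathbb E|\Gamma_{F'}(\sigma'')|+4\rho+\frac{13}{\lambda\theta}(\rho-\rho_0).\tag{6}$$

*Step 2: replace the predictor by its approximation.* Apply Lemma 3 to $G=(M,u')$, $\sigma'$ and $F'$. Let $q(f)$ record whether the mean of $v(f)$ is at least $\frac12$. Then $|\bar\eta|\le\frac12$. The entries of $\eta$ lie in $\{0,\pm1\}$, so
$$2n\bar\eta^2\le\tfrac12\|\eta\|_1=\tfrac12\|\eta\|_2^2.$$
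Hence $\mathbb E\|\eta\|_1\le12\Xi/(\lambda\theta)$. Assumption 2 gives $|\Gamma_{F'}(\sigma'')-\Gamma_{\widetilde F}(\sigma'')|\le\|\eta\|_1$.

For fixed $f$ and $M$, the function $u\mapsto\Gamma_f(\sigma(M,u))$ is odd and has bounded differences $2$. It is therefore sub-Gaussian with parameter $\sqrt n$. The vector $u''$ is independent of $G$, and data processing gives
$$I(\widetilde F;u''\mid G)\le I(\widetilde F;F'\mid G)\le2\lambda\Xi+\log2.$$
By (2) and the arithmetic–geometric mean inequality,
$$\mathbb E|\Gamma_{\widetilde F}(\sigma'')|\le2\sqrt{n\lambda\Xi}+2\sqrt n\le n\lambda^2\theta+\frac{\Xi}{\lambda\theta}+2\sqrt n.$$
Consequently,
$$\mathbb E|\Gamma_{F'}(\sigma'')|\le n\lambda^2\theta+\frac{13\,\Xi}{\lambda\theta}+2\sqrt n.\tag{7}$$

*Step 3: combine.* Substitute (7) into (6), and use $\Xi+\rho-\rho_0=\omega-\rho_0+\theta\rho$. Since $\rho\le\omega$, $\omega\ge0$ and $4\le2/\lambda$, we get
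$$A\le n\lambda^2\theta+\frac{15\,\omega}{\lambda}+\frac{13(\omega-\rho_0)}{\lambda\theta}+2\sqrt n.$$
Average over the pool and $R$, apply Lemma 1, and restore $\beta$:
$$\frac{\mathbb E|\Delta_\Phi|}{n\beta}\le\lambda^2\theta+\frac{30\gamma}{\lambda}+\frac{26\,\mathrm{opt}}{\lambda\theta}+\frac2{\sqrt n}.\tag{8}$$

*Step 4: choose the parameters.* If $\gamma=0$, take $\lambda=\frac12$ and $\theta=2/n$. If $\gamma\ge1$, the theorem follows from $|\Delta_\Phi|\le n\beta$. Otherwise put
$$\kappa=\max\{\mathrm{opt},\gamma^2\}\le\gamma,\qquad t=(\gamma\kappa)^{1/3}\ge\gamma,\qquad\lambda=\frac{\gamma}{2t}.$$
Let $\theta$ be the smallest multiple of $1/n$ that is at least $\max\{\kappa/\gamma,2/n\}$. Then $\theta\le1$ and $\theta\le\kappa/\gamma+2/n$.

The first three terms of (8) are at most $t/4+1/(2n)$, $60t$ and $52t$, respectively. Since $t=\max\{\gamma,(\gamma\cdot\mathrm{opt})^{1/3}\}$, the theorem follows. ∎

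### Proof of Theorem 3

Let $\sigma=\sigma(M,u)$ and $F=f_\sigma$. Draw $\sigma^\circ$ uniformly from $\Sigma$, independently of everything else. Apply Lemma 3 with $G=(M,\sigma^\circ)$, the split $\sigma^\circ$, $\theta=1$ and $\lambda=\frac12$. Then $\Xi=\omega$.

Take $q(f)=\lfloor\sqrt n\,\bar v(f)\rfloor$, where $\bar v(f)$ is the mean of $v(f)$. This function has at most $2\sqrt n$ values, and it ensures that $|\bar\eta|\le n^{-1/2}$. Lemma 3 and data processing give
$$\mathbb E\|\eta\|_2^2\le12\omega+2,\qquad I(\widetilde F;u\mid G)\le\omega+\log(2\sqrt n).$$
Applying Assumption 3(ii) on both halves gives $|\Gamma_F(\sigma)-\Gamma_{\widetilde F}(\sigma)|\le\sqrt2\,\Lambda\|\eta\|_2$. Together with Assumption 3(i) and (2), this yields
$$\mathbb E|\Gamma_F(\sigma)|\le\Lambda\sqrt{24\omega+4}+L\sqrt{2\omega+\log(16n)}.$$
Average over the pool and $R$, and use Jensen's inequality and Lemma 1. ∎

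## Appendix E. Proofs for Section 5

Expectations in this appendix are unconditional unless stated otherwise.

### Proof of Proposition 1

Put
$$\mu=(g\kappa)^{1/3},\qquad J=\lceil g/\kappa\rceil,\qquad K=\lceil e^{n\mu^2/64}\rceil.$$
Since $J\le2g/\kappa$ and $\kappa\ge g^2$, we have $J\mu^3\le2g^2$ and $J\mu\le2$.

*The problem.* Let $Y=0$ always, and use the zero-one loss with $r=0$. The input consists of independent coordinates: a bit $A$ with mean $\mu$, fair bits $C_h$ for $h\le K^J$, and fair signs $B_k$ for $k\le K$. Each classifier $f_h=AC_h$ has risk $\mu/2$. For $0\le j\le J$, define
$$m_j=\frac\mu2-\mathbb E\min_{h\le K^j}\widehat L(f_h;S).$$
This sequence is nondecreasing, and $m_0=0$. Condition on the values of $A$ in the sample and apply the sub-Gaussian maximal inequality. For large $n$, this gives
$$m_J\le\sqrt{\frac{\mu J\log K}{2n}}\le\frac g2.$$
The same inequality bounds the expected uniform deviation of all these classifiers by $O(g)$.

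Choose $j\in\{1,\dots,J\}$ with $m_j-m_{j-1}\le m_J/J\le\kappa/2$. Let $\mathcal F=\{f_h:h\le K^j\}$. Divide $\mathcal F$ into $K$ equal blocks, and let $k(h)$ be the block containing $f_h$.

*The learner.* The learner picks the block $k$ for which $B_k$ has the largest training mean. It then minimizes the training error within that block. The choice of block is independent of all losses. Hence $\mathrm{gen}=m_{j-1}\le g/2$ and $\mathrm{opt}=m_j-m_{j-1}\le\kappa/2$, so $\gamma\le g$.

*The objective.* Define
$$\Phi_n(f;s)=\max_{h\le K^j}\frac1n\sum_{i=1}^n\Big[B_{k(h)}(x_i)-\mathbf 1\{f(x_i)\ne f_h(x_i)\}\Big].$$
The summands lie in $[-2,1]$, so Assumptions 1 and 2 hold with $n\beta=3$.

On $S$, the index of $\hat f$ shows that $\Phi_n(\hat f;S)$ is at least the largest training mean of the $B_k$. By Cramér's theorem, each of these $K$ independent means exceeds $\mu/9$ with probability at least $e^{-n\mu^2/81-o(n)}$. So one of them does with probability tending to one, and
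$$\mathbb E\Phi_n(\hat f;S)\ge\mu/9-o(1).$$

Now condition on $S$ and consider $S'$. The index of $\hat f$ contributes a mean of fair signs, whose expected absolute value is at most $n^{-1/2}$. Every other $f_h$ disagrees with $\hat f$ with probability $\mu/2$. By the Hoeffding and Chernoff bounds, all means of the $B_k$ are at most $\mu/4$, and all these disagreement rates are at least $\mu/4$, except with probability
$$Ke^{-n\mu^2/32}+K^Je^{-n\mu/16}=o(1).$$
Here we used $J\mu\le2$. Outside this event, every other index contributes at most zero. Thus $\mathbb E\Phi_n(\hat f;S')\le o(1)$, and $|\mathbb E\Delta_\Phi|\ge\mu/10$ for large $n$. ∎

### Proof of Proposition 2

Let $X$ be uniform on $\{1,\dots,k\}$, and let $Y$ be an independent fair bit. Let $\mathcal F$ contain all functions with values in $[\frac14,\frac34]$, and take $\ell=(f(x)-y)^2$ and $r=0$. Use MC with all subsets as groups and with $h\equiv1$. On this class, $|f(x)-f'(x)|\le2|\ell(f,z)-\ell(f',z)|$. So Assumption 3 holds with $\Lambda=L=2/\sqrt n$.

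Let $N_j$ be the number of training examples with $X=j$, and let $\frac12+t_j$ be their mean label. Set $t_j=0$ when $N_j=0$. The learner clips $\frac12+t_j$ to $[\frac14,\frac34]$, which minimizes the training loss. We have
$$\mathbb E[N_jt_j^2]\le\frac14,\qquad\mathbb Et_j^2\le\frac12\,\mathbb E\frac1{N_j+1}\le\frac k{2n}.$$
The expected validation loss is therefore at most $\frac14+\frac k{2n}$. The training loss is at least $\frac14-\frac1n\sum_jN_jt_j^2$. Hence $\gamma\le k/n$.

Since $\max\{|t|-\frac14,0\}\le t^2$, the training objective satisfies
$$\mathbb E\Phi_n(\hat f;S)\le\frac1n\sum_j\mathbb E[N_jt_j^2]\le\frac k{4n}.$$

On $S'$, let $Q_j$ be the sum of the residuals $Y_i'-\hat f(j)$ over examples with $X_i'=j$. Then $\Phi_n(\hat f;S')\ge\frac1{2n}\sum_j|Q_j|$. Given $\hat f$ and the validation inputs, $Q_j$ is a constant plus the symmetric variable $\xi_j/2$, where
$$\xi_j=\sum_i\mathbf 1\{X_i'=j\}(2Y_i'-1).$$
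Hence $\mathbb E|Q_j|\ge\frac12\mathbb E|\xi_j|$. Moreover, $\mathbb E\xi_j^2=n/k$ and $\mathbb E\xi_j^4\le4(n/k)^2$. Hölder's inequality gives $\mathbb E|\xi_j|\ge\frac12\sqrt{n/k}$. For $k\le n/16$, we conclude that
$$\mathbb E\Delta_\Phi\ge\frac18\sqrt{\frac kn}-\frac k{4n}\ge\frac1{16}\sqrt{\frac kn}.\qquad∎$$
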